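# A short proof of the convergence-order bounds for differential-inequalities-based relaxations of the solutions of ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex relaxations of the solutions of parametric ordinary differential equations (ODEs) supply the lower bounds used in global dynamic optimization. Schaber, Scott and Barton (*J. Glob. Optim.* 73, 2019) proved that two relaxation methods converge pointwise with order two, provided that the state bounds converge with order one and the relaxations of the ODE data are inclusion monotonic and (1,2)-convergent. Under a one-sided Lipschitz condition, they also bounded the prefactor of one method by means of a logarithmic norm. We derive these results, with no additional hypotheses, from two elementary lemmas. The proof follows the widest component of the enclosure and needs no comparison theorem, Dini derivative or matrix norm. The resulting bounds are at least as strong as the original ones: for $n\ge2$ states, a factor $n-1$ in the growth rate is replaced by $1$.

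**Keywords** deterministic global optimization · convergence order · differential inequalities · dynamic optimization

**Mathematics Subject Classification** 34A40 · 65L05 · 90C26

## 1 Introduction

Branch-and-bound methods for optimization problems with embedded ODEs require enclosures of the ODE solution over boxes of parameters. Their cost depends on how quickly these enclosures shrink with the box, and both the order and the prefactor of this convergence matter [1, 4, 14].

One family of methods computes enclosures by integrating an auxiliary system. Harrison's method [6] produces interval bounds, whose first-order convergence was proved by Villanueva et al. [13]. Given such bounds, the *relaxation amplifying dynamics* (RAD) [10] and *relaxation preserving dynamics* (RPD) [9] produce convex and concave relaxations. The main result of Schaber, Scott and Barton [7] has two parts. If the state bounds converge with order one and the relaxations of the ODE data are inclusion monotonic and (1,2)-convergent, then RAD and RPD converge with order two. If one-sided Lipschitz constants are also given, then the RPD prefactor obeys a further bound, which can decrease in time when a certain logarithmic norm is negative.

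This article gives a shorter proof of both parts. The derivative of the largest component width is, almost everywhere, the derivative of a component that is currently widest. At that component the coupled differential inequalities reduce to a single scalar inequality. Table 1.1 shows what this replaces.

**Table 1.1** Ingredients of the two proofs. Result numbers for [7] refer to the authors' final manuscript.

| Result | Route in [7] | Route here |
|---|---|---|
| Second order for RPD | Existence of a RAD solution; a comparison theorem proved by a barrier construction (Theorem 4.14, §A.2); Theorem 5.20 | RPD satisfies the same width inequality as RAD |
| Rate of change of one RPD width | A splitting around the true trajectory, using the validity of RPD (Proposition 5.22) | The same splitting at the midpoints of two faces |
| RPD prefactor | Dini derivatives and induced matrix norms; a four-case sign analysis (Lemma 5.24); an integral Gronwall lemma (Lemma 2.2) | A scalar inequality at a widest component |

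The ingredients have precedents. The Gronwall estimate for RAD and the three-term splitting in Lemma 2.5 come from [7]. Differentiating a maximum at an active index is classical [2], and it underlies the $\ell_\infty$ contraction theory of Davydov, Jafarpour and Bullo [3, Theorem 25]. Harapanahalli, Jafarpour and Coogan [5, Theorem 1] used that theory to bound the error of interval enclosures in terms of the Jacobian of the auxiliary system. Their theorem does not cover the discontinuous RPD system. Song and Khan [12] studied the tightness and convergence of optimization-based relaxations. Those can be tighter than the RPD relaxations, so a bound on their width does not bound that of RPD. We have not compared their convergence proof with ours in detail, and we claim no priority for any individual estimate. Our contribution is the direct route to the full theorem of [7].

Section 2 proves the two lemmas, and Section 3 states the problem. Section 4 treats state bounds. Section 5, which can be read without Section 4, proves the main result (Theorem 5.5). Section 6 discusses the constants and shows that the prefactor bound is attained. Section 7 concludes. Appendix A recovers the inclusion of the RPD enclosure in the RAD enclosure, which the main proof no longer needs.

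## 2 Preliminaries

### 2.1 A Gronwall inequality for maxima

Let $I=[t_0,t_f]$. For $\mu\in\mathbb R$ and $s\ge0$, define

$$
E_\mu(s)\equiv\int_0^s e^{\mu r}\,dr=\begin{cases}(e^{\mu s}-1)/\mu&\text{if }\mu\ne0,\\ s&\text{if }\mu=0.\end{cases}
$$

**Lemma 2.1.** *Let $u_1,\dots,u_m:I\to\mathbb R$ be absolutely continuous, let $U=\max_k u_k$, and let $\mu,b\in\mathbb R$. Suppose that, for a.e. $t$, we have $\dot u_k(t)\le\mu U(t)+b$ for each $k$ with $u_k(t)=U(t)$. Then*

$$
U(t)\le e^{\mu(t-t_0)}U(t_0)+b\,E_\mu(t-t_0),\qquad\forall t\in I.\tag{2.1}
$$

*Proof.* The maximum $U$ is absolutely continuous, so $U$ and all the $u_k$ are differentiable at a.e. interior point $t$. At such a point, choose $k$ with $u_k(t)=U(t)$. The nonnegative function $U-u_k$ vanishes at $t$, so its derivative there is zero. Hence $\dot U\le\mu U+b$ a.e. Multiply by $e^{-\mu(t-t_0)}$ and integrate. $\square$

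Throughout, a maximum over an empty index set is zero, and $\nu\equiv\min\{1,n-1\}$.

**Corollary 2.2.** *Let $u_1,\dots,u_n:I\to[0,\infty)$ be absolutely continuous and satisfy*

$$
\dot u_k\le\alpha_ku_k+c_k\max_{i\ne k}u_i+b\qquad\text{a.e., for every }k,
$$

*where $\alpha_k,b\in\mathbb R$ and $c_k\ge0$. Then (2.1) holds for every $\mu\ge\max_k(\alpha_k+\nu c_k)$.*

*Proof.* Where $u_k=U$, the right-hand side is at most $(\alpha_k+\nu c_k)U+b\le\mu U+b$. $\square$

*Remark 2.3.* The differential hypothesis matters when $\mu<0$. The integral version stated in [7, Lemma 2.2] is false in that case: $u(t)=t$ satisfies $u(t)\le1-\int_0^tu(s)\,ds$ on $[0,2/3]$, but $u(2/3)>e^{-2/3}$. The bounds derived from it in [7] remain valid, because a differential inequality is available there too.

### 2.2 Intervals and their faces

For $S\subset\mathbb R^n$, let $\mathbb IS$ be the set of boxes $Z=[z^L,z^U]\subset S$. The width of $Z$ is $w(Z)=\max_kw(Z_k)$, where $w(Z_k)=z_k^U-z_k^L$. The two faces of $Z$ in direction $k$ are

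$$
\mathcal B_k^L(Z)=\{z\in Z:z_k=z_k^L\},\qquad\mathcal B_k^U(Z)=\{z\in Z:z_k=z_k^U\}.
$$

Each has width $\max_{i\ne k}w(Z_i)$. A box-valued map $G=[g^L,g^U]$ is an *inclusion function* for $\varphi$ if $\varphi(z)\in G(Z)$ whenever $z\in Z$. It is *inclusion monotonic* if $Z'\subset Z$ implies $G(Z')\subset G(Z)$.

**Definition 2.4.** A function $\varphi:K\subset\mathbb R^n\to\mathbb R$ has *$k$-slope at most $\alpha$* on $K$ if $\varphi(z')-\varphi(z)\le\alpha(z'_k-z_k)$ for all $z,z'\in K$ that agree outside coordinate $k$ and satisfy $z_k'\ge z_k$.

The constant $\alpha$ may be negative. A Lipschitz constant for $\varphi$ is always admissible.

**Lemma 2.5.** *Let $K$ be a box, and let $G$ be an inclusion function on $\mathbb IK$ for $\varphi:K\to\mathbb R$. For $Z\in\mathbb IK$, put $Z^-=\mathcal B_k^L(Z)$, $Z^+=\mathcal B_k^U(Z)$ and $\Delta=g^U(Z^+)-g^L(Z^-)$.*

1. *If $G$ is inclusion monotonic, then $\Delta\le w(G(Z))$.*
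2. *If $\varphi$ has $k$-slope at most $\alpha$ on $K$, then $\Delta\le\alpha\,w(Z_k)+w(G(Z^+))+w(G(Z^-))$.*

*Proof.* Claim 1 holds because $Z^\pm\subset Z$. For Claim 2, let $z^\pm$ be the midpoints of $Z^\pm$ and write

$$
\Delta=\big[g^U(Z^+)-\varphi(z^+)\big]+\big[\varphi(z^+)-\varphi(z^-)\big]+\big[\varphi(z^-)-g^L(Z^-)\big].
$$

The midpoints differ only in coordinate $k$, by $w(Z_k)$, so the middle term is at most $\alpha w(Z_k)$. Since $\varphi(z^\pm)\in G(Z^\pm)$, the outer terms are at most $w(G(Z^\pm))$. $\square$

### 2.3 Relaxation functions

We recall the terminology of [7, 8]. Let $\mathbb MS$ be the set of pairs of boxes $(S^B,S^C)$ with $S^B\subset S$ and $S^B\cap S^C\ne\emptyset$. A relaxation function for $h$ maps such pairs to pairs. Only its second component enters our estimates.

**Definition 2.6.** A box-valued map $H^C=[h^{cv},h^{cc}]$ on $\mathbb MS$ is a *relaxation function* for $h:S\to\mathbb R^m$ if it has the following property. Whenever a function $s$ on a convex set takes values in $S^B$ and has a convex underestimator $s^{cv}$ and a concave overestimator $s^{cc}$, the endpoints of $H^C(S^B,[s^{cv}(\cdot),s^{cc}(\cdot)])$ are a convex underestimator and a concave overestimator of $h\circ s$.

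The map $H^C$ is *inclusion monotonic* if enlarging $S^B$ or $S^C$ can only enlarge its value. It is *(1,2)-convergent* on $\mathbb MS'$, for $S'\subset S$, if there are constants $\tau_{CC,k},\tau_{CB,k}\ge0$ such that

$$
w\big(H_k^C(S^B,S^C)\big)\le\tau_{CC,k}\,w(S^C)+\tau_{CB,k}\,w(S^B)^2\qquad\text{on }\mathbb MS',\text{ for every }k.\tag{2.2}
$$

Taking $s$, $s^{cv}$ and $s^{cc}$ constant in the definition gives

$$
h(s)\in H^C(S^B,S^C),\qquad\forall s\in S^B\cap S^C.\tag{2.3}
$$

## 3 Problem statement

Let $D\subset\mathbb R^n$ be open and let $P\subset\mathbb R^{n_p}$. For locally Lipschitz $f:I\times D\times P\to\mathbb R^n$ and $x_0:P\to D$, consider

$$
\dot x(t,p)=f(t,x(t,p),p),\qquad x(t_0,p)=x_0(p),\tag{3.1}
$$

whose solution is assumed to exist on $I$ for all $p\in P$. Fix compact sets $P'\subset P$ and $X'\subset D$.

For a box $\hat P\in\mathbb IP'$, *state bounds* $X^B(t,\hat P)=[x^L,x^U]$ contain $x(t,p)$ for all $p\in\hat P$. *State relaxations* $X^C(t,\hat P,p)=[x^{cv},x^{cc}]$ contain $x(t,p)$ and have endpoints that are respectively convex and concave in $p\in\hat P$. We write $\delta=w(\hat P)$ and suppress the arguments $\hat P$ and $p$.

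The objective is to prove $w(X^B(t))\le C\delta$ and $w(X^C(t))\le C\delta^2$, with $C$ independent of $t$, $\hat P$ and $p$, and to describe how the prefactor depends on time. These two estimates are what is meant by *first-order convergence in diameter* and *second-order pointwise convergence*, uniformly on $I$.

A *solution* of an auxiliary system is a box-valued function on $I$ with absolutely continuous endpoints, such that the initial conditions hold and, for a.e. $t$, the right-hand sides are defined and the equations hold. As in [7], we take the solutions as given. That they are valid bounds or relaxations is shown in [6, 8–10], but the width estimates below do not use this fact.

## 4 Convergence of state bounds

### 4.1 Methods for generating state bounds

**Assumption 4.1.** $F=[f^L,f^U]$ and $X_0$ are inclusion functions for $f$ and $x_0$, and $F$ is inclusion monotonic. There are constants $\tau_0,\tau_1,\dots,\tau_n\ge0$ such that, for all $t\in I$, $Z\in\mathbb IX'$ and $\hat P\in\mathbb IP'$,

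$$
w(X_0(\hat P))\le\tau_0\delta,\qquad w\big(F_k([t,t],Z,\hat P)\big)\le\tau_k\max\{w(Z),\delta\}.
$$

**Definition 4.2.** *Harrison's system* is

$$
\dot x_k^L=f_k^L\big([t,t],\mathcal B_k^L(X^B),\hat P\big),\qquad\dot x_k^U=f_k^U\big([t,t],\mathcal B_k^U(X^B),\hat P\big),\qquad X^B(t_0)=X_0(\hat P).
$$

The *naïve system* has $X^B$ in place of both faces.

### 4.2 Convergence-order results

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $X^B$ solve either system with $X^B(t)\subset X'$ on $I$. Put $w_k=w(X_k^B)$ and $\tau=\max_{1\le k\le n}\tau_k$.*

1. *For both systems, $w(X^B(t))\le\big[\tau_0e^{\tau(t-t_0)}+\tau E_\tau(t-t_0)\big]\delta$ on $I$.*
2. *For the naïve system, every $w_k$ is nondecreasing. For Harrison's system, if the equations hold at $t$ and $f_k(t,\cdot,p)$ has $k$-slope at most $\alpha_k$ on $X^B(t)$ for some $p\in\hat P$, then*
$$
\dot w_k\le\alpha_kw_k+2\tau_k\max\Big\{\max_{i\ne k}w_i,\ \delta\Big\}.
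$$
3. *For Harrison's system, if this slope condition holds for all $k$ and $t$, then for every $\mu\ge\max_k(\alpha_k+2\nu\tau_k)$,*
$$
w(X^B(t))\le e^{\mu(t-t_0)}w(X^B(t_0))+2\tau E_\mu(t-t_0)\,\delta.
$$

*Proof.* Put $G=F_k([t,t],\cdot,\hat P)$ and $Z=X^B(t)$. For the naïve system, $\dot w_k=w(G(Z))\ge0$. For Harrison's system, $\dot w_k$ is the quantity $\Delta$ of Lemma 2.5. In both cases, $\dot w_k\le w(G(Z))\le\tau w(X^B)+\tau\delta$, and Lemma 2.1 gives Claim 1. Lemma 2.5(2) gives the inequality in Claim 2. Corollary 2.2 with $c_k=2\tau_k$ and $b=2\tau\delta$ then gives Claim 3. $\square$

*Remark 4.4.* This contains Theorem 4.8, Proposition 4.9, Theorem 4.12 and Corollary 4.13 of [7]. Those results have $L+2\tau_k$ in place of $2\tau_k$, where $L$ is a Lipschitz constant for $f$, and $n-1$ in place of $\nu$.

## 5 Convergence of state relaxations

### 5.1 Methods for generating state relaxations

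The following hypotheses are implied by Assumptions 5.6, 5.17 and 5.18 of [7].

**Assumption 5.1.** $F^C$ and $X_0^C$ are relaxation functions for $f$ and $x_0$. They are (1,2)-convergent on $\mathbb M(I\times X'\times P')$ and $\mathbb MP'$, respectively, and $F^C$ is inclusion monotonic.

**Assumption 5.2.** For each $\hat P\in\mathbb IP'$, state bounds with absolutely continuous endpoints are given. They satisfy $X^B(t)\subset X'$ and $w(X^B(t))\le\tau_B\delta$, with $\tau_B$ independent of $t$ and $\hat P$.

Let $\tau_{CC,k}$ and $\tau_{CB,k}$ be the constants in (2.2) for $F^C$. Let $\sigma_0$ be the largest of the constants multiplying $w(S^B)^2$ in (2.2) for $X_0^C$. Define

$$
\sigma_k=\tau_{CB,k}\max\{1,\tau_B\}^2,\qquad\sigma=\max_{1\le k\le n}\sigma_k,\qquad\tau_{CC}=\max_k\tau_{CC,k}.
$$

Fix $\hat P\in\mathbb IP'$ and $p\in\hat P$. For a box $Z\subset X^B(t)$, put

$$
G(t,Z)=[g^L(t,Z),g^U(t,Z)]\equiv F^C\big([t,t]\times X^B(t)\times\hat P,\ \ [t,t]\times Z\times[p,p]\big).
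$$

By (2.3) and Assumption 5.1, $G_k(t,\cdot)$ is an inclusion monotonic inclusion function for $f_k(t,\cdot,p)$. The first argument of $F^C$ has width at most $\max\{1,\tau_B\}\delta$, and the second has width $w(Z)$. Thus (2.2) gives

$$
w(G_k(t,Z))\le\tau_{CC,k}\,w(Z)+\sigma_k\delta^2.\tag{5.1}
$$

Both methods start from $X^C(t_0)=X_0^C(\hat P,[p,p])$, so (2.2) also gives $w(X^C(t_0))\le\sigma_0\delta^2$.

**Definition 5.3 (RAD [10]).** The RAD system is

$$
\dot x_k^{cv}=g_k^L(t,X^B\cap X^C),\qquad\dot x_k^{cc}=g_k^U(t,X^B\cap X^C).
$$

**Definition 5.4 (RPD [9]).** With $\ell_k=g_k^L(t,X^B\cap\mathcal B_k^L(X^C))$ and $r_k=g_k^U(t,X^B\cap\mathcal B_k^U(X^C))$, the RPD system is

$$
\dot x_k^{cv}=\begin{cases}\ell_k&\text{if }x_k^{cv}>x_k^L,\\ \max\{\dot x_k^L,\ell_k\}&\text{otherwise,}\end{cases}
\qquad
\dot x_k^{cc}=\begin{cases}r_k&\text{if }x_k^{cc}<x_k^U,\\ \min\{\dot x_k^U,r_k\}&\text{otherwise.}\end{cases}
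$$

These are Definitions 5.10 and 5.11 of [7], with the Cut operation written as an intersection.

The RPD right-hand sides are defined only when every face of $X^C$ meets $X^B$, which forces $x_k^{cv},x_k^{cc}\in X_k^B$ for all $k$. Hence, wherever the RPD equations hold, $X^C\subset X^B$ and the intersections can be dropped. In either branch of the definition,

$$
\dot x_k^{cv}\ge g_k^L\big(t,\mathcal B_k^L(X^C)\big),\qquad\dot x_k^{cc}\le g_k^U\big(t,\mathcal B_k^U(X^C)\big).\tag{5.2}
$$

### 5.2 Convergence-order results

**Theorem 5.5.** *Let Assumptions 5.1 and 5.2 hold, and let $\hat P\in\mathbb IP'$ and $p\in\hat P$. Let $X^C$ solve the RAD or RPD system, and put $w_k=w(X_k^C)$.*

1. *Both methods have second-order pointwise convergence, uniformly on $I$. Specifically,*
$$
\begin{aligned}
w(X^C(t))&\le\big[\sigma_0e^{\tau_{CC}(t-t_0)}+\sigma E_{\tau_{CC}}(t-t_0)\big]\delta^2\\
&\le\big(\sigma_0+\sigma(t_f-t_0)\big)e^{\tau_{CC}(t-t_0)}\delta^2.
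\end{aligned}\tag{5.3}
$$

2. *For RAD, every $w_k$ is nondecreasing. For RPD, if the equations hold at $t$ and $f_k(t,\cdot,p)$ has $k$-slope at most $\alpha_k$ on $X^B(t)$, then*
$$
\dot w_k\le\alpha_kw_k+c_k\max_{i\ne k}w_i+b_k\delta^2\tag{5.4}
$$
*holds at $t$ with $c_k=2\tau_{CC,k}$ and $b_k=2\sigma_k$.*

3. *For RPD, suppose that (5.4) holds for all $k$ and a.e. $t$, with these or any other constants $\alpha_k\in\mathbb R$ and $c_k,b_k\ge0$. Put $b=\max_kb_k$. Then, for every $\mu\ge\max_k(\alpha_k+\nu c_k)$ and every $t\in I$,*
$$
\begin{aligned}
w(X^C(t))&\le e^{\mu(t-t_0)}w(X^C(t_0))+bE_\mu(t-t_0)\,\delta^2\\
&\le\big[\sigma_0e^{\mu(t-t_0)}+bE_\mu(t-t_0)\big]\delta^2.
\end{aligned}\tag{5.5}
$$

*Proof.* For RAD, $\dot w_k=w(G_k(t,X^B\cap X^C))\ge0$ a.e., so $w_k$ is nondecreasing. For RPD, (5.2) gives $\dot w_k\le\Delta$, where $\Delta$ is the quantity in Lemma 2.5 for $G_k(t,\cdot)$ and $Z=X^C(t)$. Hence $\dot w_k\le w(G_k(t,X^C))$ by Lemma 2.5(1). In both cases, (5.1) yields

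$$
\dot w_k\le\tau_{CC}\,w(X^C)+\sigma\delta^2\qquad\text{a.e.}
$$

Lemma 2.1 gives the first inequality of (5.3). The second holds because $E_\mu(s)\le se^{\mu s}$ for $\mu\ge0$.

For (5.4), bound $\Delta$ by Lemma 2.5(2) instead, and apply (5.1) to the two faces, each of which has width $\max_{i\ne k}w_i$.

Claim 3 is Corollary 2.2 applied to $w_1,\dots,w_n$, with constant term $b\delta^2$. $\square$

*Remark 5.6.* Claim 1 gives Theorem 5.19 and Corollary 5.21 of [7], and Claim 2 gives Proposition 5.22.

Theorem 5.25 and Corollary 5.26 of [7] concern the matrix $S$ with $S_{kk}=\alpha_k$ and $S_{ki}=c_k$ for $i\ne k$. Their vector inequality follows from (5.4) on replacing the maximum by a sum. The logarithmic norm [11] of this matrix is

$$
\mu_\infty(S)=\max_k\big(\alpha_k+(n-1)c_k\big)\ \ge\ \max_k(\alpha_k+\nu c_k),
$$

so $\mu=\mu_\infty(S)$ is admissible in Claim 3. This choice gives their width bounds exactly, for both $\mu_\infty(S)=0$ and $\mu_\infty(S)\ne0$.

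*Remark 5.7.* If $\alpha_k<-\nu c_k$ for every $k$, we may take $\mu<0$. The prefactor in (5.5) then equals

$$
\frac b{|\mu|}+\Big(\sigma_0-\frac b{|\mu|}\Big)e^{\mu(t-t_0)},
$$

which decreases in time when $\sigma_0>b/|\mu|$. If the hypotheses hold with the same constants on every finite horizon, then

$$
\limsup_{t\to\infty}w(X^C(t))\le b\,\delta^2/|\mu|.
$$

This gives the last claim of [7, Theorem 5.25], with its limit read as an upper limit. The sufficient condition printed there contains $\tilde\tau_{CB,i}$, evidently a misprint for the off-diagonal entry $\tilde\tau_{CC,i}$, our $c_i$.

## 6 An example and discussion

### 6.1 The choice of constants

The freedom to choose the constants in Claim 3 is important. Suppose that $n\ge2$, that $X'$ has an interior point, and that $\alpha_k$ bounds the $k$-slope of $f_k$ on all of $X'$. Take a segment in $X'$ of length $h$ in direction $k$, hold $t$ and $p$ fixed, and apply (2.2) and (2.3) with both boxes equal to this segment. This gives

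$$
-\alpha_kh\le\tau_{CC,k}h+\tau_{CB,k}h^2.
$$

Letting $h\to0$ shows that $\alpha_k\ge-\tau_{CC,k}$. The default values $c_k=2\tau_{CC,k}$, which are also those constructed in [7], therefore force $\mu\ge\tau_{CC}\ge0$.

However, the proof of (5.4) uses (5.1) only on boxes with $w(Z_k)=0$. We may thus replace $\tau_{CC,k}$ in Claim 2 by any constant for which (5.1) holds on such boxes. A constant of this kind does not count the variation of $x_k$ itself, and negative rates become possible. The same limitation and remedy apply to $\tau_k$ in Theorem 4.3.

### 6.2 An illustrative example

Let $n\ge2$, $a>1$, $\eta>0$ and $t_0=0$, and consider

$$
\dot x_k=-ax_k+\frac1{n-1}\sum_{i\ne k}x_i+p^2,\qquad x_k(0)=\eta p^2.
$$

Let $p$ be the midpoint of $\hat P$, and let $[q^L,q^U]$ be the range of the square function on $\hat P$. Relaxing the square by itself and its secant gives the interval $Q=[p^2,p^2+\delta^2/4]\subset[q^L,q^U]$. McCormick's rules then give $X_k^C(0)=\eta Q$ and

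$$
G_k(t,Z)=-aZ_k+\frac1{n-1}\sum_{i\ne k}Z_i+Q.
$$

By (5.2), inequality (5.4) holds with $\alpha_k=-a$, $c_k=1$ and $b_k=1/4$. We may take $\sigma_0=\eta/4$.

Put $\psi(t)=\eta e^{(1-a)t}+E_{1-a}(t)$, so that $\psi>0$ and $\dot\psi=(1-a)\psi+1$. Substitution shows that $X_k^B=\psi\,[q^L,q^U]$ solves Harrison's system with the natural interval extension, and that $X_k^C=\psi\,Q$ solves the RPD system. Whenever the second branch of Definition 5.4 applies, the two arguments of the maximum or minimum coincide. Hence

$$
w(X^C(t))=\psi(t)\,\delta^2/4,
$$

and (5.5) holds with equality for $\mu=1-a<0$, in every dimension $n\ge2$.

If $\eta>1/(a-1)$, this width is strictly decreasing for $\delta>0$, whereas the RAD width never falls below its initial value. With the same constants, $\mu_\infty(S)=n-1-a$, so the logarithmic-norm bound grows exponentially as soon as $n>a+1$.

## 7 Conclusion

The convergence theorem of [7] follows from an estimate on two opposite faces of a box and a scalar Gronwall inequality for the widest component. Under the original hypotheses, the argument treats RAD and RPD together and never has to compare their solutions. It also removes the factor $n-1$ from the growth rate of the RPD prefactor, and the resulting bound is attained by a linear system.

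## A Comparison of the enclosures

The inclusion in [7, Theorem 5.20] was not used above, but it too follows from Lemma 2.1.

**Proposition A.1.** *Let Assumptions 5.1 and 5.2 hold, and let $F^C$ be locally Lipschitz in the endpoints of its arguments. If $Z$ and $\tilde Z$ solve the RPD and RAD systems for the same $\hat P$ and $p$, then $Z(t)\subset\tilde Z(t)$ on $I$.*

*Proof.* Let $U$ be the maximum of the $2n+1$ functions $0$, $\tilde z_k^L-z_k^L$ and $z_k^U-\tilde z_k^U$. Then $U(t_0)=0$. Let $\Lambda$ be a Lipschitz constant for $F^C$, in the maximum norm, on the compact set of arguments with $S^C\subset S^B\subset I\times X'\times P'$.

Fix a time at which both systems hold, and let $Y$ be the coordinatewise projection of $Z$ onto $\tilde Z$. The endpoints of the box $Y$ are within $U$ of those of $Z$. Moreover, $Y\subset X^B\cap\tilde Z$, because $Z\subset X^B$ and $\tilde Z$ meets $X^B$. By (5.2) and monotonicity,

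$$
\frac d{dt}(\tilde z_k^L-z_k^L)\le g_k^L(t,X^B\cap\tilde Z)-g_k^L(t,\mathcal B_k^L(Z))\le g_k^L(t,Y)-g_k^L(t,Z)\le\Lambda U.
$$

The upper endpoints are symmetric, and the zero function satisfies the same bound. Lemma 2.1 with $b=0$ gives $U\equiv0$. $\square$

With $G(t,Z)=F([t,t],Z,\hat P)$ and no intersection, the same proof places Harrison's bounds inside the naïve bounds. This requires that $F$ be inclusion monotonic and locally Lipschitz, and that both enclosures lie in a compact subset of $D$.

## References

1. A. Bompadre and A. Mitsos. Convergence rate of McCormick relaxations. *J. Glob. Optim.*, 52(1):1–28, 2012.
2. J. M. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 14(4):641–664, 1966.
3. A. Davydov, S. Jafarpour, and F. Bullo. Non-Euclidean contraction theory for robust nonlinear stability. arXiv:2103.12263, 2021.
4. K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Glob. Optim.*, 5(3):253–265, 1994.
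5. A. Harapanahalli, S. Jafarpour, and S. Coogan. Contraction-guided adaptive partitioning for reachability analysis of neural network controlled systems. arXiv:2304.03671, 2023.
6. G. Harrison. Dynamic models with uncertain parameters. In X. Avula, editor, *Proc. First Int. Conf. Math. Model.*, volume 1, pages 295–304, 1977.
7. S. D. Schaber, J. K. Scott, and P. I. Barton. Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs. *J. Glob. Optim.*, 73, 2019. doi:10.1007/s10898-018-0691-5. Authors' final manuscript: hdl.handle.net/1721.1/131526.
8. J. K. Scott. *Reachability Analysis and Deterministic Global Optimization of Differential-Algebraic Systems*. PhD thesis, Massachusetts Institute of Technology, 2012.
9. J. K. Scott and P. I. Barton. Improved relaxations for the parametric solutions of ODEs using differential inequalities. *J. Glob. Optim.*, 57:143–176, 2013.
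10. J. K. Scott, B. Chachuat, and P. I. Barton. Nonlinear convex and concave relaxations for the solutions of parametric ODEs. *Optim. Control Appl. Methods*, 34(2):145–163, 2013.
11. G. Söderlind. The logarithmic norm. History and modern theory. *BIT Numer. Math.*, 46(3):631–652, 2006.
12. Y. Song and K. A. Khan. Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations. *Math. Program.*, 196:521–565, 2022.
13. M. E. Villanueva, B. Houska, and B. Chachuat. Unified framework for the propagation of continuous-time enclosures for parametric nonlinear ODEs. *J. Glob. Optim.*, 62(3):575–613, 2015.
14. A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *J. Glob. Optim.*, 58(3):429–438, 2014.
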